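\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tw}{\tilde w}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}

\begin{document}

\title{Regularity of opinion equilibria in a noiseless Boltzmann model with competing leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
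We study the steady states of the Boltzmann type control model of Albi, Pareschi and Zanella when several families of leaders compete and there is no noise. If the followers listen only to the leaders, their opinions can settle on a singular fractal measure. We show that any positive rate of interaction among followers excludes this: every steady distribution is the sum of finitely many Dirac masses, at opinions which no interaction moves, and a density with positive fractional regularity in $L^1$. We assume that the interaction rules are piecewise smooth and uniformly increasing in the agent's own opinion, and that followers with nearby opinions interact. The rules may be nonlinear, discontinuous and non-contracting, and sharp bounded confidence is included. For constant compromise functions we find the exact condition for the density to be in $L^r$, $1<r<\infty$. In that case, with two symmetric families, the density is H\"older continuous for every rational compromise parameter $\alpha\le 1/2$, but it is unbounded for $\alpha=(3-\sqrt5)/2$ when followers meet each other rarely.
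\end{abstract}

\section{Introduction}

Kinetic models describe the opinions of a large population by a Boltzmann equation built on binary compromise (see for example \cite{CF11,PT13,Tos06}). Leaders were added to this description in \cite{DMPW09}. Albi, Pareschi and Zanella \cite{APZ14}, using the binary control of \cite{AHP15}, gave the leaders a strategy which balances a target opinion against the followers' mean. For one family of leaders, constant compromise functions and no noise, they show that the steady state is a Dirac mass at the target. They explore competing families and bounded confidence numerically, and their explicit steady densities are those of a Fokker--Planck limit with noise.

Here we ask what replaces the Dirac mass when the leaders disagree. In particular, does competition alone produce an opinion \emph{density}? There is a reason to doubt it. An agent who listens at random to two fixed opinions is asymptotically distributed as a Bernoulli convolution \cite{ACFO13}. The same measures, and generalizations of them, are the equilibria of the mean-field models of Cao and Cortez \cite{CC24,CC26}, where agents state only the opinions $\pm1$. These measures may be carried by a Cantor set, and they may be singular even when their support is an interval \cite{Erd39}. Their absolute continuity depends on the arithmetic of the parameter; see \cite{KK24,Var19} and the recent preprint \cite{BC26}.

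We prove that singular continuous equilibria disappear as soon as the followers also exchange their actual opinions, however rarely. This holds for piecewise smooth, uniformly increasing rules under which nearby followers interact (assumptions (A1)--(A3) below). These assumptions cover the constant and bounded confidence functions of \cite{APZ14}, for every compromise parameter $\alpha\in(0,1)$. For constant compromise functions we then show that arithmetic still governs the integrability of the density, and we determine the threshold.

When the compromise functions are constant, the steady state is a fixed point of an affine smoothing transform. For these, the Fourier method of Liu \cite{Liu01} and its extensions \cite{DM18,Lec16} give power decay of the characteristic function. We regard the mere existence of a density in that case as within reach of those works. Their starting point is a closed equation for the characteristic function, which is lost when the compromise depends on the opinions. For a particular nonlinear recursion, that of the resolvent of a Galton--Watson tree, an absolutely continuous minorant is obtained from Fourier decay in \cite{GW26}. We know of no earlier result which applies to general nonlinear or discontinuous compromise rules.

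Our proof borrows the splitting condition of Dubins and Freedman \cite{DF66} and the use of entropy across scales from \cite{Hoc14,Var19}. The idea of turning entropy into variance and adding variances after a linearization comes from the variance summation method of Kittle and Kogler \cite{KK24}, and the final $L^1$ estimate is in the spirit of \cite{DR14}. The criteria in \cite{KK24,Var19} need a quantitative condition on the contraction rates. No such condition is needed here, because each partner of a follower is drawn from the steady state itself and therefore brings randomness at every scale.

Section \ref{sec:model} recalls the model and reduces its steady states to one equation. Section \ref{sec:main} proves the structure theorem. The integrability threshold is obtained in Section \ref{sec:const}, and Section \ref{sec:ex} treats two symmetric families of leaders.

\section{The Boltzmann model with competing leaders}\label{sec:model}

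\subsection*{Binary interactions}

Opinions belong to $I=[-1,1]$, and $\alpha\in(0,1)$ is fixed. A follower with opinion $w$ who meets a follower, respectively a leader, with opinion $v$ moves to
\begin{equation}
F(w,v)=w+\alpha P(w,v)(v-w),\qquad G(w,v)=w+\alpha S(w,v)(v-w),
\end{equation}
where $P,S:I^2\to[0,1]$ are Borel functions. The followers are described by a probability measure $f_F$ with mean $m_F$. There are $M\ge1$ families of leaders, described by measures $f_{L_j}$ of mass $\rho_j>0$. Family $j$ has a target $w_{d_j}\in I$, a radical weight $\psi_j\in[0,1]$ and a populistic weight $1-\psi_j$. For a symmetric compromise function $R$, the controlled interaction of \cite{APZ14} within this family is
\begin{equation}\label{eq:leader}
\tw^*=\tw+\alpha R(\tw,\tv)(\tv-\tw)-\frac\beta2(\tw+\tv-2\ell_j),
\qquad \ell_j=\psi_jw_{d_j}+(1-\psi_j)m_F,
\end{equation}
and likewise for $\tv^*$. We take $\beta\in(0,1)$ and $\beta/2\le\alpha R\le1-\beta/2$, so that $\tw^*$ is a convex combination of $\tw,\tv,\ell_j$. With positive rates $\eta_F,\eta_{FL_j},\eta_{L_j}$, the noiseless system is
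\begin{equation}\label{eq:boltz}
\begin{aligned}
\frac{d}{dt}\int_I\varphi\,df_F&=\eta_F\int_{I^2}\big(\varphi(F(w,v))-\varphi(w)\big)\,f_F(dw)f_F(dv)\\
&\quad+\sum_{j=1}^M\eta_{FL_j}\int_{I^2}\big(\varphi(G(w,v))-\varphi(w)\big)\,f_F(dw)f_{L_j}(dv),\\
\frac{d}{dt}\int_I\varphi\,df_{L_j}&=\eta_{L_j}\int_{I^2}\big(\varphi(\tw^*)-\varphi(\tw)\big)\,f_{L_j}(d\tw)f_{L_j}(d\tv).
\end{aligned}
\end{equation}

\subsection*{Steady states}

A steady state is a collection of measures for which the right-hand sides of \eqref{eq:boltz} vanish for all continuous $\varphi$. Put
\[
p=\frac{\eta_F}{\eta_F+\sum_j\rho_j\eta_{FL_j}},\qquad q=1-p,\qquad \pi_j=\frac{\rho_j\eta_{FL_j}}{\sum_i\rho_i\eta_{FL_i}} .
\]
Thus $p\in(0,1)$ is the fraction of a follower's meetings which are with other followers. We write $\#$ for the push-forward of a measure.

\begin{prop}\label{prop:steady}
The steady states of \eqref{eq:boltz} are exactly those for which $f_{L_j}=\rho_j\delta_{\ell_j}$ and $f=f_F$ solves
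\begin{equation}\label{eq:steady}
f=p\,F_\#(f\otimes f)+q\,G_\#(f\otimes\Lambda)
\end{equation}
with $\Lambda=\sum_j\pi_j\delta_{\ell_j}$. If $P$ and $S$ are continuous, a steady state exists.
\end{prop}

\begin{proof}
Let $x=\tw-\ell_j$ and $y=\tv-\ell_j$. Rule \eqref{eq:leader} multiplies $x+y$ by $1-\beta$ and $x-y$ by $1-2\alpha R\in[-1,1]$. Hence it lowers $x^2+y^2$ by at least $\frac12\beta(2-\beta)(x+y)^2$. Testing with $\varphi(\tw)=(\tw-\ell_j)^2$ and symmetrizing, we find $\int(x+y)^2\,df_{L_j}df_{L_j}=0$ at a steady state. So $f_{L_j}=\rho_j\delta_{\ell_j}$, and the first equation of \eqref{eq:boltz} becomes \eqref{eq:steady}. The converse is immediate.

For continuous $P,S$, the right-hand side of \eqref{eq:steady}, with $\Lambda$ depending on the mean of $f$, is a weakly continuous map of the probability measures on $I$ into themselves. The Schauder--Tychonoff theorem gives a fixed point.
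\end{proof}

\subsection*{Assumptions on the compromise functions}

\begin{itemize}
\item[(A1)] There is $\lambda\in(0,1)$ such that $F(y,v)-F(x,v)\ge\lambda(y-x)$ and $G(y,v)-G(x,v)\ge\lambda(y-x)$ for all $x<y$ and $v$ in $I$.
\item[(A2)] There is a finite set $\mathcal T\subset\R\setminus\{0\}$ such that $F$ and $G$ are $C^1$ with Lipschitz gradient on each connected component of $\{(w,v)\in I^2:w-v\notin\mathcal T\}$. We call these components \emph{strips}.
\item[(A3)] $P$ is continuous and positive at every point of the diagonal of $I^2$.
\end{itemize}
Since $\partial_vF(w,w)=\alpha P(w,w)$, compactness gives $c_0>0$ and $0<\delta<\dist(0,\mathcal T)$ such that
\begin{equation}\label{eq:delta}
P(w,v)\ge c_0,\qquad \partial_vF(w,v)\ge c_0\qquad\text{if }|w-v|\le\delta .
\end{equation}

\begin{rem}\label{rem:kernels}
Let $P=P_0(|w-v|)$ and $S=S_0(|w-v|)$, where $P_0,S_0$ are nonincreasing and continuous at $0$, with $P_0(0)>0$. Suppose that they consist of finitely many pieces, each $C^2$ up to its endpoints. Then (A1)--(A3) hold for every $\alpha\in(0,1)$, with $\lambda=1-\alpha$. Indeed, with $t=w-v$,
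\[
F(w,v)=v+(1-\alpha)t+\alpha t\,(1-P_0(|t|)),
\]
and the last term is nondecreasing in $t$, with Lipschitz derivative near $t=0$. This includes the bounded confidence function $\chi(|w-v|\le\Delta)$, $\Delta>0$, where $\chi$ is the indicator function. The assumptions also hold for arbitrary $P,S\in C^2(I^2)$ with $P(w,w)>0$, if $\alpha$ is small enough.
\end{rem}

\section{Structure of the steady states}\label{sec:main}

Given a solution $f$ of \eqref{eq:steady}, we call an opinion $z$ \emph{frozen} if $F(z,v)=z$ for $f$-almost every $v$ and $G(z,v)=z$ for $\Lambda$-almost every $v$. Densities are extended by zero outside $I$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). Let $p\in(0,1)$, let $\Lambda$ be any probability measure on $I$, and let $f$ be a probability measure on $I$ which solves \eqref{eq:steady}. Then
\[
f=\sum_{z\in A}f(\{z\})\,\delta_z+g(w)\,dw,
\]
where $A$ is a set of at most $1+2/\delta$ frozen opinions. Moreover $g\in L^{r_0}(\R)$ for some $r_0>1$, and there are $s\in(0,1)$ and $C$ such that
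\begin{equation}\label{eq:besov}
\int_\R|g(w+y)-g(w)|\,dw\le C|y|^s,\qquad y\in\R .
\end{equation}
\end{thm}

Either part of $f$ may vanish. All constants in this section, including $r_0$ and $s$, may depend on $f$ and on the data.

We fix $f$ and follow a single agent. Consider independent steps $k=1,2,\dots$ of two types. With probability $p$, step $k$ is a \emph{peer step}: $F_k=F$ and $V_k$ has law $f$. Otherwise it is a \emph{leader step}: $F_k=G$ and $V_k$ has law $\Lambda$. Put
\[
\phi_k=F_k(\cdot,V_k),\qquad \Phi_k=\phi_k\circ\dots\circ\phi_1,\qquad\Phi_0=\mathrm{id}.
\]
A finite measure $\zeta$ is called \emph{stationary} if $\EE[(\phi_1)_\#\zeta]=\zeta$. This condition is linear in $\zeta$, and $f$ satisfies it. By (A1), the preimage under $\Phi_k$ of an interval $J$ is an interval, possibly empty, of length at most $\lambda^{-k}|J|$.

\subsection*{Atoms and irreducible components}

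\begin{lem}\label{lem:atoms}
Every atom $z$ of $f$ is frozen, and $f(\{v:0<|v-z|\le\delta\})=0$.
\end{lem}

\begin{proof}
A point $z$ is frozen exactly when $\phi_1(z)=z$ almost surely. So the measure $\zeta$ obtained by removing the frozen atoms from $f$ is stationary. Suppose that $\zeta$ has atoms, and let $E$ be the finite set of those of maximal mass. For $z\in E$ we have $\zeta(\{z\})=\EE\,\zeta(\phi_1^{-1}\{z\})$, and $\phi_1^{-1}\{z\}$ contains at most one point. Hence $E\subset\phi_1(E)$ almost surely. Then $\phi_1$ is an increasing permutation of $E$, so it fixes each point of $E$, a contradiction. The second assertion follows from \eqref{eq:delta}.
\end{proof}

Thus $f$ has at most $1+2/\delta$ atoms, and its nonatomic part $f_c$ is stationary. If $f_c=0$ the theorem is proved, so we assume $f_c\ne0$.

\begin{lem}\label{lem:irred}
The support of $f_c$ is a finite disjoint union of compact sets $X$, each at distance at least $\delta/4$ from the rest of $\supp f$, with the following properties. The normalized restriction $\zeta$ of $f$ to $X$ is stationary and has support $X$. For every open set $U$ which meets $X$,
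\begin{equation}\label{eq:access}
\inf_{x\in X}\PP(\Phi_m(x)\in U)>0\qquad\text{for each sufficiently large }m .
\end{equation}
\end{lem}

\begin{proof}
For $y,y'\in\supp f_c$, write $y\to y'$ if for every neighbourhood $U$ of $y'$ and each sufficiently large $m$,
\[
\inf\{\PP(\Phi_m(x)\in U):x\in I,\ |x-y|<\delta/2\}>0 .
\]
This relation is transitive by the Markov property.

It holds when $|y-y'|\le\delta/4$. To see this, let $0<\varepsilon<\delta/4$. With positive probability the first $m$ steps are peer steps with $|V_k-y'|<\varepsilon$. On this event, an orbit which starts within $3\delta/4$ of $y'$ stays there, and so stays within $\delta$ of every $V_k$. By \eqref{eq:delta}, each step multiplies its distance from $[y'-\varepsilon,y'+\varepsilon]$ by at most $1-\alpha c_0$.

Cut $\supp f_c$ at its gaps of length greater than $\delta/4$. This gives finitely many compact \emph{clusters}, and $y\to y'$ for any two points in one cluster. For clusters $Y,Y'$, put
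\[
\Pi(Y,Y')=\int_Y\PP(\phi_1(x)\in Y')\,f_c(dx).
\]
Suppose that $\Pi(Y,Y')>0$. Since $f_c$ has no atoms, the set $\{w-v\in\mathcal T\}$ is null for $f_c\otimes f$ and $f_c\otimes\Lambda$. So there are $y\in Y$, $y'\in Y'$ and $v$ with $y-v\notin\mathcal T$, such that either $v\in\supp f$ and $y'=F(y,v)$, or $v\in\supp\Lambda$ and $y'=G(y,v)$. By continuity at $(y,v)$, the probability that $|\phi_1(x)-y'|<\delta/2$ is bounded below for $x$ near $y$. Together with $y\to y$ and $y'\to y'$, this gives $y\to y'$.

Stationarity gives $\sum_{Y'}\Pi(Y,Y')=f_c(Y)=\sum_{Y'}\Pi(Y',Y)$. Hence, in the directed graph with edges $\{\Pi>0\}$, no edge enters a set of clusters which no edge leaves. The connected components of this graph are therefore strongly connected. Let $X$ be the union of the clusters in one component. No mass enters or leaves $X$, so $f_c|_X$ is stationary, and $y\to y'$ for all $y,y'\in X$. Covering $X$ by finitely many intervals of radius $\delta/2$ centred in $X$ gives \eqref{eq:access}. The separation of $X$ from the atoms follows from Lemma \ref{lem:atoms}.
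\end{proof}

\subsection*{Spreading at every scale}

The next lemma is a quantitative form of the splitting argument of \cite{DF66}.

\begin{lem}\label{lem:split}
Let $\zeta$ be a stationary probability measure carried by $[w_-,w_+]\subset I$, and let $d=(w_+-w_-)/3>0$. Suppose that for some $m\ge1$ and $\varepsilon_0\in(0,1)$,
\begin{equation}\label{eq:split}
\PP(\Phi_m(w_+)<w_-+d)\ge\varepsilon_0,\qquad \PP(\Phi_m(w_-)>w_+-d)\ge\varepsilon_0 .
\end{equation}
Then, for every $k\ge0$ and every interval $J$ with $|J|\le d\lambda^{km}$,
\begin{equation}\label{eq:miss}
\zeta(J)\le\PP\big(\zeta(\Phi_{km}^{-1}J)>0\big)\le(1-\varepsilon_0)^k .
\end{equation}
In particular there are $C,\kappa>0$, depending only on $d,m,\varepsilon_0,\lambda$, such that
\begin{equation}\label{eq:frost}
\zeta(J)\le C|J|^\kappa\qquad\text{for every interval }J .
\end{equation}
\end{lem}

\begin{proof}
The first inequality in \eqref{eq:miss} follows from stationarity. We prove the second by induction, the case $k=0$ being trivial. Write $\Phi_{(k+1)m}=\Psi\circ\Phi_{km}$, where $\Psi$ is independent of $\Phi_{km}$ and distributed as $\Phi_m$. Let $|J|\le d\lambda^{(k+1)m}$. Then $J$ misses one of the half-lines $(-\infty,w_-+d)$ and $(w_+-d,\infty)$. By monotonicity, $\Psi^{-1}J$ misses $[w_-,w_+]$ with probability at least $\varepsilon_0$. In that case it is null for $(\Phi_{km})_\#\zeta$, since this random measure has mean $\zeta$ and so is almost surely carried by $[w_-,w_+]$. In the other case we condition on $\Psi$ and apply the induction hypothesis to $\Psi^{-1}J$.
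\end{proof}

From now on we fix one pair $(X,\zeta)$ from Lemma \ref{lem:irred}. Since $\zeta$ has no atoms, $w_-=\min X$ is smaller than $w_+=\max X$, and \eqref{eq:access} implies \eqref{eq:split}.

Let $\D_n$ be the partition of $\R$ into the cells $[i2^{-n},(i+1)2^{-n})$. We write $\zeta_Q$ and $f_Q$ for normalized restrictions to a cell $Q$. If $2^{-n}<\delta/4$ and $\zeta(Q)>0$, then $f_Q=\zeta_Q$.

\begin{lem}\label{lem:rough}
There is $c_1>0$ such that, for all large $n$, the cells $Q\in\D_n$ with $\zeta(Q)>0$ and $\Var\zeta_Q\ge c_14^{-n}$ have total $\zeta$-mass at least $c_1$.
\end{lem}

\begin{proof}
Let $H_n$ denote Shannon entropy with respect to $\D_n$. Choose $k$ with $(1-\varepsilon_0)^k\le1/16$, and an integer $l\ge1$ with $2^l\ge\lambda^{-km}$. The random measure $\zeta'=(\Phi_{km})_\#\zeta$ has mean $\zeta$. For large $n$ and $J\in\D_{n+l}$, \eqref{eq:miss} gives $\PP(\zeta'(J)>0)\le1/16$. Jensen's inequality, conditionally on this event, yields
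\[
\EE[-\zeta'(J)\log\zeta'(J)]\le-\zeta(J)\log\zeta(J)-\zeta(J)\log16 .
\]
Summing over $J$, we get $\EE H_{n+l}(\zeta')\le H_{n+l}(\zeta)-\log16$.

On the other hand, $H_{n+l}(\zeta')$ is the entropy of $\zeta$ with respect to $\Phi_{km}^{-1}\D_{n+l}$. Each element of this partition is an interval of length at most $2^{-n}$, so it meets at most two cells of $\D_n$. Hence $H_n(\zeta)\le H_{n+l}(\zeta')+\log2$, and
\begin{equation}\label{eq:entropy}
\sum_{Q\in\D_n}\zeta(Q)H_{n+l}(\zeta_Q)=H_{n+l}(\zeta)-H_n(\zeta)\ge\log8 .
\end{equation}

Put $v_Q=4^n\Var\zeta_Q\le1$. Consider the cell of $\D_{n+l}$ containing the mean of $\zeta_Q$ and its two neighbours. By Chebyshev's inequality, the complement of these three cells has $\zeta_Q$-mass at most $4^lv_Q$, spread over at most $2^l$ cells. Therefore
\[
H_{n+l}(\zeta_Q)\le\log4+4^lv_Q\,l\log2 .
\]
With \eqref{eq:entropy} this gives $\sum_Q\zeta(Q)v_Q\ge4^{-l}/l$. The lemma follows with $c_1=4^{-l}/(2l)$.
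\end{proof}

We call the cells in Lemma \ref{lem:rough} \emph{rough}.

\begin{lem}\label{lem:meet}
There are $m_1\ge1$ and $c_2>0$ such that, for all large $n$ and all $x\in X$, the following event has probability at least $c_2$: step $m_1$ is a peer step, $V_{m_1}$ lies in a rough cell of $\D_n$, and $|V_{m_1}-\Phi_{m_1-1}(x)|\le\delta/2$.
\end{lem}

\begin{proof}
Cover $X$ by $N_0$ open intervals of length $\delta/2$, each meeting $X$. Choose $m_1$ so that \eqref{eq:access} holds with $m=m_1-1$ for all of them. For each large $n$, one of these intervals, say $U$, meets the union of the rough cells in a set $U'$ with $\zeta(U')\ge c_1/N_0$. The probability in question is at least $\PP(\Phi_{m_1-1}(x)\in U)\,p\,f(X)\,\zeta(U')$.
\end{proof}

\subsection*{Smoothing through the followers' interactions}

Fix a real Schwartz function $\vartheta$ whose Fourier transform $\hat\vartheta(\xi)=\int e^{-i\xi x}\vartheta(x)\,dx$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\vartheta_n(x)=2^n\vartheta(2^nx)$ and $\omega_n=\vartheta_n-\vartheta_{n-1}$. Then $\hat\omega_n$ is supported in $\{2^{n-2}\le|\xi|\le2^n\}$.

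\begin{prop}\label{prop:decay}
There are $s\in(0,1)$ and $C$ such that $\|\zeta*\omega_n\|_1\le C2^{-sn}$ for all $n\ge1$.
\end{prop}

\begin{proof}
Choose an integer $\Gamma\ge1$ such that $L=2^\Gamma$ satisfies $L\ge1/\lambda$ and
\begin{equation}\label{eq:taylor}
|\partial_wF|+|\partial_vF|\le L,\qquad |F(z)-F(\bar z)-\nabla F(\bar z)\cdot(z-\bar z)|\le L|z-\bar z|_\infty^2
\end{equation}
for $z,\bar z$ in a common strip, and likewise for $G$. This is possible because strips are convex. Fix a multiple $B$ of $m_1$ with $c_2B/m_1\ge8$. It suffices to consider large $n$. Put
\[
N=\Big\lfloor\frac{n}{20\Gamma B}\Big\rfloor,\qquad K=NB,\qquad n_0=\lceil2n/3\rceil ,
\]
so that $L^K\le2^{n/20}$. Let $W_0$ have law $\zeta$ and be independent of the steps. Then $W_k=\Phi_k(W_0)$ has law $\zeta$ for every $k$.

\medskip\noindent\emph{Step 1. Linearization.}
At a peer step, let $\bar V_k$ be the left endpoint of the cell of $\D_{n_0}$ containing $V_k$. At a leader step, let $\bar V_k=V_k$. Define $\bar W_0=W_0$ and $\bar W_k=F_k(\bar W_{k-1},\bar V_k)$. Let
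\[
(b_k,e_k)=\nabla F_k(\bar W_{k-1},\bar V_k),
\]
with the convention $(b_k,e_k)=(1,0)$ if $\bar W_{k-1}-\bar V_k\in\mathcal T$. Then $L^{-1}\le b_k\le L$ and $|e_k|\le L$. Put
\[
a_k=e_k\,b_{k+1}\cdots b_K,\qquad Z=\bar W_K+\sum_{k=1}^Ka_k(V_k-\bar V_k).
\]
Let $\mathcal G_0$ be the $\sigma$-field generated by $W_0$, the types of the first $K$ steps and $\bar V_1,\dots,\bar V_K$. The variables $\bar W_k,b_k,e_k,a_k$ are $\mathcal G_0$-measurable.

Let $\mathcal S$ be the event that $\dist(W_{k-1}-V_k,\mathcal T)>2^{-n/2}$ for all $k\le K$. Since $W_{k-1}$ is independent of $V_k$, \eqref{eq:frost} gives
\begin{equation}\label{eq:safe}
\PP(\mathcal S^c)\le CK2^{-\kappa n/2}.
\end{equation}
For large $n$ we have $2L^K2^{-n_0}\le2^{-n/2}$. By induction on $k$, on $\mathcal S$ the points $(W_{k-1},V_k)$ and $(\bar W_{k-1},\bar V_k)$ lie in the same strip, and $|W_k-\bar W_k|\le L^k2^{-n_0}$. So \eqref{eq:taylor} gives, on $\mathcal S$,
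\[
\big|W_k-\bar W_k-b_k(W_{k-1}-\bar W_{k-1})-e_k(V_k-\bar V_k)\big|\le L^{2k-1}4^{-n_0}.
\]
Iterating, we obtain $|W_K-Z|\le KL^{2K}4^{-n_0}\le K2^{-6n/5}$ on $\mathcal S$. Since $\|\omega_n(\cdot-x)-\omega_n(\cdot-y)\|_1\le C\min(1,2^n|x-y|)$, it follows that
\begin{equation}\label{eq:lin}
\|\zeta*\omega_n-\law(Z)*\omega_n\|_1\le CK\big(2^{-\kappa n/2}+2^{-n/5}\big).
\end{equation}

\medskip\noindent\emph{Step 2. Choice of scales.}
We want many $V_k$ to lie in rough cells of length comparable to $2^{-n}/|a_k|$. This length depends on $V_k$ and on the later steps, so Lemma \ref{lem:meet} does not apply directly. We round the lengths so coarsely that a union bound over all possibilities suffices.

For $1\le i\le N$, define the integer $t_i$ by
\[
L^{B(t_i-1)}<b_{iB+1}\cdots b_K\le L^{Bt_i},
\]
an empty product being $1$. The sequence $t=(t_i)$ is $\mathcal G_0$-measurable. It belongs to the set $\mathcal U$ of integer sequences $u=(u_1,\dots,u_N)$ with $u_N=0$ and $|u_{i+1}-u_i|\le1$, and $|\mathcal U|\le3^N$. For $u\in\mathcal U$ and $(i-1)B<k\le iB$, put
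\[
n_k(u)=n+\Gamma B(u_i+1).
\]
Then $n_k(u)\ge n-\Gamma K\ge n_0$. The product $b_{k+1}\cdots b_{iB}$ has at most $B-1$ factors, so
\begin{equation}\label{eq:scales}
|e_k|\,L^{-3B}\,2^{-n}\le|a_k|\,2^{-n_k(t)}\le2^{-n}.
\end{equation}

Call $k\le K$ \emph{$u$-good} if $k$ is a multiple of $m_1$, step $k$ is a peer step, $V_k$ lies in a rough cell of $\D_{n_k(u)}$, and $|V_k-W_{k-1}|\le\delta/2$. Let $\mathcal N(u)$ be the number of $u$-good indices. Fix a deterministic $u$ and a multiple $k$ of $m_1$. Since $W_{k-m_1}\in X$ almost surely, Lemma \ref{lem:meet} shows that $k$ is $u$-good with probability at least $c_2$, conditionally on $W_0$ and the first $k-m_1$ steps. Hence
\[
\EE\,e^{-\mathcal N(u)}\le(1-c_2/2)^{K/m_1}\le e^{-4N}.
\]
Markov's inequality and a union bound give
\begin{equation}\label{eq:good}
\PP(\mathcal N(t)<N)\le\sum_{u\in\mathcal U}\PP(\mathcal N(u)<N)\le3^Ne^{-3N}\le e^{-N}.
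\end{equation}

\medskip\noindent\emph{Step 3. Summation of variances.}
At each peer step, let $Q_k$ be the cell of $\D_{n_k(t)}$ containing $V_k$. Let $\mathcal G$ be generated by $\mathcal G_0$ and these cells. Given $\mathcal G_0$, the variables $V_k$ at peer steps are independent, each distributed as $f$ conditioned on its cell of $\D_{n_0}$. The integers $n_k(t)\ge n_0$ are $\mathcal G_0$-measurable. So, given $\mathcal G$, these variables are still independent, with laws $f_{Q_k}$.

Let $\zeta_{\mathcal G}$ be the conditional law of $Z$ given $\mathcal G$. By \eqref{eq:scales}, it is a translate of the law of a sum of at most $K$ independent variables, each confined to an interval of length $2^{-n}$. Its variance is
\[
\Sigma=\sum_{k\text{ peer}}a_k^2\Var f_{Q_k}.
\]
If $Y$ is confined to an interval of length $2^{-n}$, $Y'$ is an independent copy and $|\xi|\le2^n$, then $|\EE e^{i\xi Y}|^2=\EE\cos\xi(Y-Y')\le1-\frac12\xi^2\Var Y$. Therefore
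\begin{equation}\label{eq:fourier}
|\hat\zeta_{\mathcal G}(\xi)|\le\exp(-\xi^2\Sigma/4),\qquad|\xi|\le2^n .
\end{equation}

On $\mathcal S$, every $t$-good index satisfies $|\bar V_k-\bar W_{k-1}|\le\delta/2+2^{-n/2}\le\delta$, and so $e_k\ge c_0$. By \eqref{eq:scales} it contributes at least $c_34^{-n}$ to $\Sigma$, where $c_3=c_0^2c_1L^{-6B}$. By \eqref{eq:good}, the $\mathcal G$-measurable event $\mathcal E=\{\Sigma\ge c_3N4^{-n}\}$ thus satisfies
\[
\PP(\mathcal E^c)\le\PP(\mathcal S^c)+e^{-N}.
\]

On $\mathcal E$, \eqref{eq:fourier} gives $|\hat\zeta_{\mathcal G}|\le\varepsilon:=e^{-c_3N/64}$ on the support of $\hat\omega_n$, whence $\|\zeta_{\mathcal G}*\omega_n\|_\infty\le C2^n\varepsilon$. The measure $\zeta_{\mathcal G}$ is carried by an interval of length $K2^{-n}$. We use the uniform bound within distance $\varepsilon^{-1/2}2^{-n}$ of that interval, and the decay of $\omega_n$ elsewhere. This gives, on $\mathcal E$,
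\[
\|\zeta_{\mathcal G}*\omega_n\|_1\le C\varepsilon(K+2\varepsilon^{-1/2})+\int_{|x|>\varepsilon^{-1/2}}|\omega_0(x)|\,dx\le CK\varepsilon^{1/2}.
\]
Taking expectations,
\[
\|\law(Z)*\omega_n\|_1\le CKe^{-c_3N/128}+C\,\PP(\mathcal S^c)+Ce^{-N}.
\]
Since $K\le n$ and $N$ grows linearly with $n$, the proposition follows from this, \eqref{eq:safe} and \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:atoms} and \ref{lem:irred}, it suffices to treat each of the finitely many measures $\zeta$. The series $\zeta*\vartheta_0+\sum_{n\ge1}\zeta*\omega_n$ converges to $\zeta$ in the sense of distributions. By Proposition \ref{prop:decay} it converges in $L^1$, so $\zeta$ has a density. Bernstein's inequalities give
\[
\|\zeta*\omega_n\|_r\le C2^{n(1-1/r-s)},\qquad\|(\zeta*\omega_n)'\|_1\le C2^{n(1-s)}.
\]
The first bound is summable when $1-1/r<s$. The second yields \eqref{eq:besov}, because $\sum_n\min(1,2^n|y|)2^{-sn}\le C|y|^s$.
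\end{proof}

\begin{cor}\label{cor:ac}
Assume (A1)--(A3), and consider a steady state of \eqref{eq:boltz}.
\begin{itemize}
\item[(i)] If $P>0$ on $I^2$, then $f_F$ is either a single Dirac mass or absolutely continuous.
\item[(ii)] If $\inf S>0$, and two families with $\psi_j>0$ have different targets, then $f_F$ is absolutely continuous.
\end{itemize}
\end{cor}

\begin{proof}
Let $z$ be an atom of $f=f_F$. Since $z$ is frozen, in case (i) we get $f=\delta_z$. In case (ii) we get $\ell_j=z$ for all $j$. Then $f\ge q^n(G_z^n)_\#f$ by \eqref{eq:steady}, where $G_z^n$ is the $n$-th iterate of $G(\cdot,z)$. For large $n$ this map sends $I\setminus\{z\}$ into $\{0<|w-z|\le\delta\}$, which is $f$-null by Lemma \ref{lem:atoms}. So $f=\delta_z$ and $m_F=z$. It follows that $\psi_j(w_{d_j}-z)=0$ for all $j$, contrary to the hypothesis.
\end{proof}

\begin{rem}
In Test 3 of \cite{APZ14} the weights $\psi_j$ adapt to the followers' distribution. They are constant at a steady state, so Theorem \ref{thm:main} also applies to the steady states of the noiseless version of that model.
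\end{rem}

\section{Constant compromise functions}\label{sec:const}

In this section $P\equiv S\equiv1$ and $\lambda=1-\alpha$, and we assume that two families with $\psi_j>0$ have different targets. Taking means in \eqref{eq:steady} gives $m_F=\sum_j\pi_j\ell_j$, that is,
\[
m_F=\frac{\sum_j\pi_j\psi_jw_{d_j}}{\sum_j\pi_j\psi_j}.
\]
So $\Lambda$ is determined and does not depend on $p$. For this $\Lambda$, the right-hand side of \eqref{eq:steady} contracts the $1$-Wasserstein distance by the factor $\lambda+p\alpha<1$. Hence the steady state is unique, and by Corollary \ref{cor:ac} it has a density $g$.

\subsection*{The leaders' self-similar measure}

Let $T\zeta=G_\#(\zeta\otimes\Lambda)$. On functions,
\[
Tu(w)=\frac1\lambda\sum_j\pi_j\,u\Big(\frac{w-\alpha\ell_j}{\lambda}\Big).
\]
Let $\sigma$ be the law of $\alpha\sum_{k\ge0}\lambda^kY_k$, where the $Y_k$ are independent with law $\Lambda$. Then $T\sigma=\sigma$, so $\sigma$ is the solution of \eqref{eq:steady} for $p=0$. For $1<r\le\infty$ put
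\[
\Theta_n(r)=\lambda^{-n(1-1/r)}\big\|\big(\sigma([i\lambda^n,(i+1)\lambda^n))\big)_{i\in\mathbb Z}\big\|_{\ell^r},\qquad
\theta_r=\lim_{n\to\infty}\frac{\log\Theta_n(r)}{n\log(1/\lambda)} .
\]
In the usual terminology $\theta_r=(1-1/r)(1-D_r)$, where $D_r$ is the $L^r$ dimension of $\sigma$.

\begin{lem}\label{lem:T}
Let $1<r\le\infty$. There are $c,C>0$ such that, for all $n$,
\begin{align}
\|T^nu\|_r&\ge c\,\Theta_n(r)&&\text{for every probability density $u$ on }I,\label{eq:low}\\
\|T^nu\|_r&\le C\,\Theta_n(r)\|u\|_r&&\text{for every $u$ supported in }[-2,2].\label{eq:up}
\end{align}
The limit $\theta_r$ exists and is nondecreasing in $r$, and $\Theta_n(r)\ge c\lambda^{-n\theta_r}$.
\end{lem}

\begin{proof}
Put $\sigma_n=T^n\delta_0$. For any probability measure $\zeta$ on $I$, the measure $T^n\zeta$ is obtained from $\sigma_n$ by moving mass a distance at most $\lambda^n$. So the $\ell^r$ norms of their masses on the grid of mesh $\lambda^n$ agree up to a factor $3$. This applies in particular to $\sigma=T^n\sigma$. H\"older's inequality on each cell now gives \eqref{eq:low}.

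For \eqref{eq:up}, write $T^nu=\sum_J(\sigma_n|_J)*u_n$, where $J$ runs over the cells and $u_n=\lambda^{-n}u(\lambda^{-n}\cdot)$. The term indexed by $J$ has norm at most $\sigma_n(J)\lambda^{-n(1-1/r)}\|u\|_r$, and the supports of the terms have bounded overlap.

Thus $\Theta_n(r)$ is comparable to the operator norm of $T^n$ on $L^r(I)$. By the spectral radius formula, $\theta_r$ exists and $\lambda^{-\theta_r}$ is the spectral radius of $T$, so $\|T^n\|\ge\lambda^{-n\theta_r}$. Finally, $\Theta_n(r)$ is comparable to $\|T^nu\|_r$ for the uniform density $u$ on $I$. Since $I$ is bounded, monotonicity in $r$ follows.
\end{proof}

\subsection*{The integrability threshold}

The interactions among followers enter through the exponent
\[
\gamma=\frac{\log(1-p)}{\log(1-\alpha)},\qquad\text{so that }q=\lambda^\gamma .
\]

\begin{thm}\label{thm:Lr}
Under the assumptions of this section, the following hold.
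\begin{itemize}
\item[(i)] For $1<r<\infty$, we have $g\in L^r$ if and only if $\gamma>(1-1/r)(1-D_r)$.
\item[(ii)] If $\gamma<1-D_\infty$, then $g\notin L^\infty$. If $\gamma>1-D_\infty$, then $g$ belongs to the H\"older space $C^t(\R)$ for every $0<t<\gamma-(1-D_\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $h$ be the density of $F_\#(f\otimes f)$. It is supported in $I$ and is the convolution of two dilates of $g$. Equation \eqref{eq:steady} reads $g=ph+qTg$, so
\begin{equation}\label{eq:series}
g=p\sum_{n\ge0}\lambda^{n\gamma}\,T^nh\qquad\text{in }L^1 .
\end{equation}
All terms are nonnegative. For $r<\infty$, Lemma \ref{lem:T} therefore gives
\[
\|g\|_r^r\ge p^r\sum_n\lambda^{n\gamma r}\|T^nh\|_r^r\ge c\sum_n\lambda^{nr(\gamma-\theta_r)},
\]
which is infinite if $\gamma\le\theta_r$. Similarly $\|g\|_\infty\ge c\sup_n\lambda^{n(\gamma-\theta_\infty)}$, which is infinite if $\gamma<\theta_\infty$.

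Now let $1<r\le\infty$ and $\gamma>\theta_r$. By Theorem \ref{thm:main}, $g\in L^{r_0}$ for some $r_0>1$. Suppose that $g\in L^{r_1}$ with $1\le r_1<r$. Young's inequality and compactness of the support give $h\in L^{r_2}$, where
\[
\frac1{r_2}=\max\Big\{\frac1r,\ \frac1{r_1}-\Big(1-\frac1{r_0}\Big)\Big\}.
\]
Since $\gamma>\theta_r\ge\theta_{r_2}$, the series \eqref{eq:series} converges in $L^{r_2}$ by \eqref{eq:up}. After finitely many repetitions we obtain $g\in L^r$.

Finally let $\gamma>\theta_\infty$, so that $g\in L^\infty$. By \eqref{eq:besov}, $g$ lies in the Besov space $B^s_{1,\infty}$. Convolution with such a function maps $B^t_{\infty,\infty}$ into $B^{t+s}_{\infty,\infty}$, by Young's inequality on each dyadic frequency block. So if $g\in C^t$, with $C^0$ read as $L^\infty$, then $h\in C^{t'}$ for every noninteger $t'\in(0,t+s)$. Apply \eqref{eq:up} to the derivatives of $h$ of order at most $\lfloor t'\rfloor$, and to their differences with increments at most $1$. This gives
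\[
\|T^nh\|_{C^{t'}}\le C\,\Theta_n(\infty)\,\lambda^{-nt'}\|h\|_{C^{t'}},
\]
where increments larger than $\lambda^n$ on the left are controlled by the uniform bounds. Hence \eqref{eq:series} converges in $C^{t'}$ if also $t'<\gamma-\theta_\infty$. Finitely many repetitions complete the proof.
\end{proof}

\begin{rem}
In this setting, condition (C6) of \cite[Proposition 3.7]{Lec16} allows Fourier decay exponents below $\gamma$, and that result yields a bounded density when $\gamma>1$. Theorem \ref{thm:Lr} lowers this threshold to $1-D_\infty$ and shows that it cannot be lowered further. We do not decide boundedness when $\gamma=1-D_\infty$.
\end{rem}

\section{Two symmetric families of leaders}\label{sec:ex}

As in Test 2 of \cite{APZ14}, let $M=2$, $w_{d_1}=-w_{d_2}>0$, $\psi_1=\psi_2>0$ and $\pi_1=\pi_2=\frac12$. Put $\ell=\psi_1w_{d_1}$. When $m_F=0$ we have $\Lambda=\frac12(\delta_{-\ell}+\delta_\ell)$.

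\subsection*{Example 1. Dependence on the compromise parameter}

For $P\equiv S\equiv1$, the measure $\sigma$ is a dilate of the Bernoulli convolution with parameter $\lambda=1-\alpha$. We use three known results.
\begin{itemize}
\item If $\lambda\ge\frac12$ and, for some $c>0$ and all $n$, the $2^n$ sums $\sum_{k<n}\pm\lambda^k$ are $c^n$-separated, then $D_r=1$ for all $1<r<\infty$ (Shmerkin \cite[Theorem 6.2]{Shm19}).
\item If $1/\lambda\in(1,2)$ is a Pisot number, that is, an algebraic integer whose other conjugates have modulus less than $1$, then the Shannon entropy of the discrete measure $\sigma_n$ satisfies $\lim H(\sigma_n)/n<\log(1/\lambda)$ (Garsia \cite{Gar63}).
\item If $\lambda=(\sqrt5-1)/2$, the least local dimension of $\sigma$ is $\log2/\log(1/\lambda)-\frac12$ (Hu \cite{Hu97}).
\end{itemize}

\begin{cor}\label{cor:arith}
Let $P\equiv S\equiv1$ in the symmetric setting above.
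\begin{itemize}
\item[(i)] If $\alpha\le\frac12$ is rational, then $g\in C^t(\R)$ for all $0<t<\gamma$, for every $p\in(0,1)$.
\item[(ii)] If $\alpha>\frac12$ and $1<r<\infty$, then $g\in L^r$ if and only if $1-p<(2-2\alpha)^{1-1/r}$.
\item[(iii)] If $\alpha<\frac12$ and $1/(1-\alpha)$ is a Pisot number, then for each $r>1$ we have $g\notin L^r$ for all sufficiently small $p>0$.
\item[(iv)] If $\alpha=(3-\sqrt5)/2$, then $g\notin L^\infty$ for $0<p<1-2(1-\alpha)^{3/2}=0.028\ldots$
\end{itemize}
\end{cor}

\begin{proof}
In each case we apply Theorem \ref{thm:Lr}.

(i) Write $\lambda=a/b$ in lowest terms. The sums $\sum_{k<n}\pm\lambda^k$ are distinct by the rational root theorem, and they are multiples of $b^{-n}$. So $\theta_r=0$ for finite $r$. Since $\Theta_n(\infty)\le\lambda^{-n/r}\Theta_n(r)$ for every $r$, also $\theta_\infty=0$.

(ii) Here $\sigma$ is the uniform measure on a Cantor set, and $D_r=\log2/\log(1/\lambda)$ for all $r$. Thus $\lambda^{\theta_r}=(2\lambda)^{1-1/r}$.

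(iii) By Jensen's inequality, the $\ell^r$ norm of the masses of $\sigma_n$ on any grid is at least $\exp(-(1-1/r)H(\sigma_n))$. Garsia's theorem therefore gives $\theta_r>0$, while $\gamma\to0$ as $p\to0$.

(iv) The exponent $D_\infty$ is at most any local dimension, so $\lambda^{1-D_\infty}\le2\lambda^{3/2}<q=\lambda^\gamma$.
\end{proof}

\begin{rem}
In cases (ii) and (iii) the measure $\sigma$ is singular (see \cite{Erd39} for the latter). So Theorem \ref{thm:main} fails for $p=0$, and Corollary \ref{cor:arith} shows that $r_0$ cannot be chosen independently of $p$. The parameters of Test 2 in \cite{APZ14} give $\alpha=1/100$ and $p=1/21$, hence $\gamma=4.85\ldots$ With these parameters the steady density is of class $C^4$ even when the noise is removed.
\end{rem}

\subsection*{Example 2. Sharp bounded confidence}

Proposition \ref{prop:steady} does not give existence for discontinuous compromise functions. We show that an absolutely continuous steady state does exist when the function $S$ of Test 1b in \cite{APZ14} is combined with two symmetric families.

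\begin{prop}
Let $P\equiv1$ and $S(w,v)=\chi(|w-v|\le\Delta)$ with $\Delta>\ell$. For all $\alpha,p\in(0,1)$, the symmetric system has a steady state in which $f_F$ is even and absolutely continuous.
\end{prop}

\begin{proof}
Let $S_n$ be equal to $1$ for $|w-v|\le\Delta$, equal to $0$ for $|w-v|\ge\Delta+1/n$, and linear in $|w-v|$ in between. By Remark \ref{rem:kernels}, (A1) holds with $\lambda=1-\alpha$. The Schauder--Tychonoff theorem gives an even solution $f_n$ of \eqref{eq:steady} on $[-\ell,\ell]$, with $S_n$ in place of $S$ and $\Lambda=\frac12(\delta_{-\ell}+\delta_\ell)$.

A fixed number of peer steps with $V_k\le0$, each of probability at least $p/2$, brings the opinion $\ell$ below $\Delta-\ell$. A fixed number of meetings with the leaders at $-\ell$, each of probability $q/2$, then brings it below $-\ell/3$. By symmetry, \eqref{eq:split} holds on $[-\ell,\ell]$ with constants independent of $n$. So $f_n(J)\le C|J|^\kappa$ uniformly in $n$.

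Any weak limit point $f$ of the sequence is thus even and has no atoms. The maps $G(\cdot,\pm\ell)$ are continuous $f$-almost everywhere, and they differ from their approximations on sets of $f_n$-mass $O(n^{-\kappa})$. Hence $f$ solves \eqref{eq:steady}. It has mean zero, so it defines a steady state of \eqref{eq:boltz}, and it is absolutely continuous by Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}

Under (A1)--(A3), a steady distribution of followers in the noiseless model consists of finitely many frozen opinions and a density, for any positive rate of interaction among followers. For constant compromise functions, the self-similar measure generated by the leaders decides, together with the exponent $\gamma$, to which spaces $L^r$ the density belongs. For general compromise functions we have not addressed uniqueness of the steady state, convergence to it in time, or the optimal exponent in \eqref{eq:besov}.

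\end{document}
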